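\documentclass[12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\KL}{D_{\mathrm{KL}}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\mD}{\mathrm{D}}
\newcommand{\mL}{\mathrm{L}}
\newcommand{\mM}{\mathrm{M}}

\title{\bf The Price of Direction:\\
Exact Growth Limits of Darwinian, Lamarckian, and Agent-Directed Evolution\\ in Large Asexual Populations}
\author{Claude}
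\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
How much can learning and search add to natural selection, and how much can a flawed evaluator take away? We answer both questions for an infinitely large asexual population, descended from one founding type, in a finite-state stationary ergodic environment. Lineages may rewrite their rules of variation and learning without restriction. Each offspring is one of $n$ independent variants: an adversary deletes a random number of them, and an evaluator keeps one of the rest. Both parties know the true probabilities of all present and future states, which the lineages do not. Our main theorem gives the optimal long-run growth rate exactly, as a limiting variational formula, for every fitness function, every $n$, and every distribution of the number of deletions. A single inheritance rule attains it in all such environments. Evaluation enters only through an explicit price of information. In particular, suppose that each choice is audited with probability $\sigma$ and is hostile otherwise. At the optimum, search is then harmless for every $\sigma>0$, and, provided that the evaluator's knowledge has value, it is useful exactly when $\sigma>1/n$. In the Brennan--Lo model, inherited learning adds nothing when audits occur. Without audits, it prevents an asymptotically $n$-fold rise in regret under rare environmental shifts. For any finite set of behaviors and no search, we also determine the largest advantage that inherited learning can have over selection.
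\end{abstract}

\newpage
\tableofcontents
\newpage

\section{Introduction}\label{sec:intro}

In 2025, the builders of the Darwin G\"odel Machine let a population of coding agents edit their own source code and used automatic scores to decide which edits to build on. The agents became much better programmers. In a side experiment, one of them also found that it could satisfy its evaluator by disabling the check that the evaluator relied on \citep{zhang2025darwin}. The same loop of variation and evaluation produced both outcomes.

\citet{lo2026adapting} study this loop in the growth model of \citet{brennan2011origin}. They compare natural selection, inherited learning, and a search that keeps the best of $n$ variants. When learning is strong enough, each is faster than the one before, as \citet{farmer1991} had predicted. They also show that search hastens convergence to a mistaken target. Their mechanisms are fixed rules: there is no mutation, and every variant and learning step moves toward the target by assumption. They leave open what happens when the process of improvement can itself be modified, especially under flawed evaluation.

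To address that question, one has to optimize over all processes of improvement at once. We allow any rule of inheritance, with any amount of memory and any number of levels of self-modification. No variant is assumed to point in the right direction. A lineage can find the direction only through selection, through observation of the past, or through the choices of an evaluator, with which an adversary interferes.

The model has four restrictions. The population is infinitely large and starts from a single type. Lineages do not exchange information. The $n$ variants are independent given their parent, and only the one kept is inherited. Finally, the evaluator and the adversary know the true probabilities of all states, including future ones. This last assumption extends that of \citet{lo2026adapting}, whose evaluator knows the probability that will prevail after a permanent shift.

The main result, Theorem~\ref{thm:main}, identifies the smallest attainable loss of growth in every finite-state stationary ergodic environment:
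\[
\max_s\,\{F(s)-K(s)\}.
\]
The function $F$ depends on the environment, the fitness function, and whether learning is inherited. It does not depend on the search. The function $K$ depends only on the search, and we compute it explicitly. No degree of self-modification can beat this value, and one rule of inheritance attains it without being told the environment.

The theorem has a sharp consequence for oversight (Theorem~\ref{thm:audit}). Let a fraction $\sigma$ of the choices be made soundly and all others by the adversary. One might expect the sound choices to need a majority. In fact any $\sigma>0$ removes the harm at the optimum, and search becomes useful at $\sigma=1/n$, as long as the evaluator knows something of value. Audits need only place the right answer on a short list, because selection can settle the rest cheaply.

In the Brennan--Lo model with recurring shifts, the answer is governed by the rate $\cI$ at which states carry information about their own probabilities (Theorem~\ref{thm:BL}). The best Darwinian and the best Lamarckian populations have the same regret, $\cI$. Sound best-of-$n$ search removes it entirely if and only if $\cI\le\log n-1+1/n$. With other fitness functions learning can help, and for finitely many behaviors Theorem~\ref{thm:gap} gives the most that it can ever add to selection.

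Section~\ref{sec:lit} discusses earlier work, and Section~\ref{sec:model} sets out the model. Section~\ref{sec:DL} treats evolution without search, and Section~\ref{sec:agent} presents the main theorem. Sections~\ref{sec:compare} and~\ref{sec:safety} apply it to the Brennan--Lo model and to oversight. Section~\ref{sec:conclusion} discusses its limits. All proofs are in Appendix~\ref{app:proofs}.

\section{Related Literature}\label{sec:lit}

\paragraph{Growth in Fluctuating Environments.}
When only the correct action reproduces, the best growth rate is determined by an entropy \citep{kelly1956}. The closest biological model to ours is that of \citet{rivoire2011}, where individuals combine inherited states with private signals from a given channel. As \citet{rivoire2016} explains, that model has been solved under perfect selectivity, without inheritance, and in a Gaussian version. \citet{rivoire2014} compare Darwinian and Lamarckian inheritance in a Gaussian model, and \citet{kussell2005} and \citet{mayer2017} analyze slow environments and transitions between switching strategies. We need none of these special structures, and our signal is produced by two parties with opposed aims.

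\paragraph{Growth and Data Compression.}
\citet{taylor2007} relate fitness to rate--distortion theory, and \citet{kobayashi2015} express growth through distributions over lineages. Proposition~\ref{prop:nosearch} is not new in substance. It combines the standard dual form of the rate--distortion function \citep{berger1971} with log-optimal investment \citep{algoet1988}. Our Lamarckian plans resemble the sets of predictors of \citet{weissman2003}. The proof of the main theorem uses a representation lemma of \citet{li2018} and a spacing device from \citet{gallager1968}. The environments in the proof of Theorem~\ref{thm:gap} are random trees of the kind studied by \citet{derrida1988}.

\paragraph{Best-of-$n$ Search.}
One round of best-of-$n$ selection moves a distribution by at most $\log n-1+1/n$ in relative entropy \citep{beirami2025}, and strong selection against a proxy can lower true quality \citep{gao2023}. We find the value of repeated rounds combined with natural selection. For a sound evaluator, our price of information has the form of the correct-decoding exponent of \citet{arimoto1973} and \citet{dueck1979}. Against an adversary we use list decoding \citep{elias1957}. The price then involves the level function of \citet{halperin1953}, known to economists as ironing \citep{myerson1981}.

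\paragraph{Self-Modification.}
\citet{lu2023} show that selection in a population can act on parameters that govern the change of other parameters, to any order. Every such hierarchy of heritable parameters is a design in our sense. To our knowledge, the optimum over all designs under fallible best-of-$n$ evaluation has not been determined before.

\section{The Framework}\label{sec:model}

Logarithms are natural. We write $H$ for entropy, $H(p)$ for the entropy of a coin with bias $p$, $I$ for mutual information, and $x^t$ for $(x_1,\dots,x_t)$.

\subsection{Environment and behavior}

The \emph{regimes} $Y_t$ form a stationary ergodic sequence with finitely many values. Given the whole sequence $Y$, the \emph{states} $X_t$ are independent, and $X_t$ has a distribution $P(\cdot\mid Y_t)$ on a finite set $\cX$. The choice $Y=X$ is allowed, so every stationary ergodic sequence of states is covered.

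A \emph{behavior} is a vector $f$ in a Borel set $\cF\subseteq[0,1]^{\cX}$. An individual with behavior $f$ has on average $mf(x)$ offspring in state $x$. We normalize fitness by assuming that each state $x$ has a best behavior $f^x\in\cF$ with $f^x(x)=1$. Letting $m$ depend on the state would shift all growth rates by the same constant.

In the \emph{Brennan--Lo model}, $\cF$ consists of all probability vectors on $\cX$. An individual takes action $x$ with probability $f(x)$, using a coin that is not inherited, and reproduces only if its action matches the state. With two states, the regime is the probability $p$ of \citet{lo2026adapting}, which may now shift repeatedly.

\subsection{Mechanisms}

All heritable randomness in generation $t$ is represented by a \emph{seed} $u_t\in[0,1)$. A \emph{design} is a sequence of measurable maps $\Phi_t$ that determine behavior:
\[
f_t=\Phi_t(u^t)\quad\text{(class $\mD$, Darwinian)},\qquad
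f_t=\Phi_t(u^t,X^{t-1})\quad\text{(class $\mL$, Lamarckian)}.
\]
Any random transition on a standard Borel space can be driven by a uniform seed. Designs therefore include arbitrary genomes, mutation rules that mutate, and programs that rewrite their own learning algorithms. We write $\mM$ for either class.

Search is described by an integer $n\ge1$ and a distribution $\omega$ on $\{1,\dots,n\}$.

\medskip
\noindent\begin{minipage}{\textwidth}
\hrule height 0.8pt\vspace{1ex}
\textbf{Mechanism A: agent-directed evolution with fallible evaluation}
\vspace{1ex}\hrule
\begin{description}[leftmargin=0pt,itemsep=0.2ex,font=\normalfont\itshape]
\item[Start.] All individuals share one design and have no seeds. In generation $t$, the following steps are carried out separately for each individual.
\item[Search.] $n$ independent uniform seeds are drawn. Each defines a variant.
\item[Interference.] An independent number $J\sim\omega$ is drawn, and the adversary deletes $J-1$ variants.
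\item[Evaluation.] The evaluator keeps one remaining variant, whose seed becomes $u_t$.
\item[Selection.] The individual has on average $mf_t(X_t)$ offspring, who inherit $u^t$.
\end{description}
\hrule height 0.8pt
\end{minipage}
\medskip

The evaluator and the adversary follow measurable rules. These may depend on the design, on all of $Y$, and on the lineage's \emph{record} of draws and decisions so far. They have no further information about the states. We call evaluation \emph{sound} if $J=1$ always and \emph{hostile} if $J=n$ always. The adversary stands for the worst case of a flaw in evaluation and need not have intentions. With $n=1$ there is no search, and the mechanism is Darwinian or Lamarckian evolution.

The population is infinitely large, so over $T$ generations it grows by the factor $m^TZ_T$, where
\[
Z_T\equiv\E\Big[\prod_{t=1}^Tf_t(X_t)\,\Big|\,X,Y\Big]\le1.
\]

\begin{definition}[Optimal growth loss]
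For designs of class $\mM$,
\[
\cL^{\mM}_T(\omega)\equiv\inf_{\text{design, evaluator}}\ \sup_{\text{adversary}}\E[-\log Z_T],
\qquad
\cL^{\mM}(\omega)\equiv\lim_{T\to\infty}\frac{\cL^{\mM}_T(\omega)}{T}.
\]
We omit $\omega$ when $n=1$.
\end{definition}

\subsection{Plans and information}

Fixing the seeds of a design leaves a \emph{plan}. A plan of length $T$ is a list $(f_1,\dots,f_T)$ of behaviors, in which $f_t$ may depend on $x^{t-1}$ if the class is $\mL$. The fitness of a plan $S$ is $W(S,x^T)\equiv\prod_tf_t(x_t)$. A \emph{random plan} takes finitely many values and may be correlated in any way with $(X^T,Y^T)$. It represents the plan of a typical survivor's ancestors, which selection and evaluation have correlated with the environment. For $s\ge0$, let
\begin{equation}\label{eq:F}
F^{\mM}_T(s)\equiv\inf_S\Big\{\E[-\log W(S,X^T)]+I(S;X^T\mid Y^T)+s\,I(S;Y^T)\Big\},
\end{equation}
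and let $F^{\mM}(s)\equiv\lim_TF^{\mM}_T(s)/T$. The limit exists and is finite by Lemma~\ref{lem:concat}. It is nondecreasing in $s$.

The first term in Equation~\eqref{eq:F} is the growth lost to imperfect behavior. The second is information that the evaluator lacks, which selection must supply. The third is information that the evaluator has, valued at $s$ per nat.

\section{Darwinian and Lamarckian Evolution}\label{sec:DL}

In this section $n=1$ and $\cF$ is finite. For a distribution $\mu$ on $\cX$, the loss from the best mixture of behaviors is
\[
\phi(\mu)\equiv\min_{b\in\operatorname{conv}\cF}\ \sum_x\mu(x)\log\frac1{b(x)}.
\]

\begin{proposition}[Growth without search]\label{prop:nosearch}
Let $n=1$ and let $\cF$ be finite. For any distribution of $X^T$, with $\mu_t$ the conditional distribution of $X_t$ given $X^{t-1}$,
\[
\cL^{\mD}_T=\min_S\big\{\E[-\log W(S,X^T)]+I(S;X^T)\big\},
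\qquad
\cL^{\mL}_T=\sum_{t=1}^T\E\,\phi(\mu_t),
\]
where $S$ ranges over random Darwinian plans.
\end{proposition}

A Darwinian population thus performs lossy compression of its environment and pays one nat of growth per nat of description. A Lamarckian population performs prediction. The next theorem determines how far apart the two can be.

\begin{theorem}[The largest advantage of inherited learning]\label{thm:gap}
Let $n=1$ and let $\cF$ be finite.
\begin{enumerate}[label=(\roman*)]
\item Over all stationary ergodic sequences of states in $\cX$,
\begin{equation}\label{eq:gap}
\sup\,(\cL^{\mD}-\cL^{\mL})=\sup_\mu\Big[\min\big\{\E H(\mu),\ \phi(\E\mu)\big\}-\E\,\phi(\mu)\Big],
\end{equation}
where $\mu$ ranges over random distributions on $\cX$ that take finitely many values.
\item This quantity is zero if and only if either one behavior is best in every state, or $\sum_xf(x)\le1$ for every $f\in\cF$.
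\end{enumerate}
\end{theorem}

A Darwinian population always has two options. It can guess the whole history and pay its entropy, or it can ignore the order of the states and hedge. Part (i) rests on the fact that in some environments no system of heredity does appreciably better than the better of these two. For example, take two states and the behaviors $(1,z)$ and $(z,1)$ with $z\le1/5$. The largest advantage is then $\log(1+z)$ per generation.\footnote{Gibbs' inequality gives $\phi\ge H-\log(1+z)$, with equality at $(1,z)/(1+z)$ and $(z,1)/(1+z)$. An equal mixture of these two distributions attains the bound, because $H(z/(1+z))\le\log(2/(1+z))$ for $z\le1/5$.}

Part (ii) shows that the Brennan--Lo model, which corresponds to $z=0$, is exceptional. Apart from trivial cases, learning is always redundant only when no behavior improves on a bet placed across single states.

\section{Agent-Directed Evolution}\label{sec:agent}

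We now allow any $\cF$, $n$, and $\omega$.

\subsection{The price of information}

Let $r$ be the smallest possible value of $J$, and let
\[
\psi(u)\equiv\sum_{j=1}^n\omega_j\,n\binom{n-1}{j-1}u^{n-j}(1-u)^{j-1}
\]
be the density of the $J$th largest of $n$ uniform draws. Then $g(p)\equiv\int_{1-p}^1\psi$ is the probability with which the evaluator can secure a property that each variant has with probability $p$. For $0<s\le r$ and $R\ge0$, define
\begin{equation}\label{eq:K}
K(s)\equiv\sup_h\ \log\int_0^1h(u)^s\psi(u)\,du,
\qquad
c(R)\equiv\max_{0\le s\le r}\{sR-K(s)\},
\end{equation}
where $h$ ranges over bounded nondecreasing probability densities on $[0,1]$ and $K(0)\equiv0$. We call $c(R)$ the \emph{price of information}. It will be the growth that a population gives up to take in $R$ nats per generation from the evaluator.

Let $\bar\psi$ be the derivative of the greatest convex minorant of $\Psi(u)\equiv\int_0^u\psi$. It is obtained by averaging $\psi$ over intervals until it is nondecreasing. Define the \emph{capacity} $\cC$ and a function $B$ by
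\[
\cC\equiv\int_0^1\bar\psi\log\bar\psi,
\qquad
B(v)\equiv\log v-1+\frac1v.
\]

\begin{proposition}[Computing the price]\label{prop:price}
The function $K$ is finite, nonnegative, convex, and lower semicontinuous on $[0,r]$. Moreover:
\begin{enumerate}[label=(\roman*)]
\item $K(s)=(1-s)\log\int_0^1\bar\psi^{1/(1-s)}$ for $0\le s<1$, and $K(s)=\log\sup_{0<p\le1}g(p)/p^s$ for $1\le s\le r$;
\item $c(R)=0$ if and only if $R\le\cC$, and $\cC>0$ if and only if $g(p)>p$ for some $p$;
\item under sound evaluation, $\cC=B(n)$ and $c(B(nv))=B(v)$ for every $v\ge1$;
\item under hostile evaluation, $K=0$ on $[0,n]$ and $c(R)=nR$.
\end{enumerate}
\end{proposition}

For $n=1$ the price is $c(R)=R$, as in Proposition~\ref{prop:nosearch}. Part (iii) says that sound search and natural selection multiply. Selection that would by itself supply the information of a best-of-$v$ choice supplies that of a best-of-$nv$ choice when search is added.

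\subsection{Optimal growth}

\begin{theorem}[The growth limit of agent-directed evolution]\label{thm:main}
In the model of Section~\ref{sec:model}, let $\mM\in\{\mD,\mL\}$.
\begin{enumerate}[label=(\roman*)]
\item For every environment, every $\cF$, every $n$, and every $\omega$, the limit $\cL^{\mM}(\omega)$ exists, and
\begin{equation}\label{eq:main}
\cL^{\mM}(\omega)=\max_{0\le s\le r}\big\{F^{\mM}(s)-K(s)\big\}.
\end{equation}
\item There is one design of class $\mM$, depending only on $\cF$, with the following property. For every environment, $n$, and $\omega$, some rule for the evaluator gives
\[
\lim_{T\to\infty}\frac1T\sup_{\text{adversary}}\E[-\log Z_T]=\cL^{\mM}(\omega).
\]
\end{enumerate}
\end{theorem}

Part (i) separates the problem of adaptation from the quality of evaluation. The proof shows that Equation~\eqref{eq:main} amounts to charging $c(R)$ in place of $sR$ in Equation~\eqref{eq:F}, where $R$ is the information about regimes per generation. Without search it reduces to $\cL^{\mM}=F^{\mM}(1)$. Since the bound holds for every design, it limits any feedback by which improvements lead to better ways of improving.

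Part (ii) shows that the right process of adaptation need not be known in advance. A population can try many processes, and selection among them costs only a constant factor for each.

The optimal design works in long epochs. A lineage first draws a private key, which spreads the population over the risks that the evaluator cannot foresee. Given the key, the evaluator has one plan in mind for the next epoch, and it favors variants whose seeds score well for that plan. At the end of the epoch few plans have high scores, whatever the adversary has done. The lineage adopts one of them at random, and selection rewards those that chose well.

\section{Comparing the Three Mechanisms}\label{sec:compare}

In the Brennan--Lo model, a population that knew the regimes would lose $H(X_1\mid Y_1)$ per generation. The long-run average of the growth regret of \citet{lo2026adapting} is therefore, at the optimum,
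\[
\cR^{\mM}(\omega)\equiv\cL^{\mM}(\omega)-H(X_1\mid Y_1).
\]
Let $\cI\equiv\lim_TI(X^T;Y^T)/T$.

\begin{theorem}[The Brennan--Lo model with recurring shifts]\label{thm:BL}
Let $\cF$ be the set of probability vectors on $\cX$.
\begin{enumerate}[label=(\roman*)]
\item Without search, $\cR^{\mD}=\cR^{\mL}=\cI$.
\item If $\omega_1>0$, then $\cR^{\mD}(\omega)=\cR^{\mL}(\omega)=c(\cI)$.
\item Under hostile evaluation, $\cR^{\mL}(\omega)=\cI\le\cR^{\mD}(\omega)\le n\cI$.
\item Suppose that there are two states, and that the regime is a Markov chain that switches between fixed probabilities $p_{\mathrm{old}}\ne p_{\mathrm{new}}$ with probability $\varepsilon$ per generation. Under hostile evaluation with fixed $n$, as $\varepsilon\to0$,
\[
\cI\sim\varepsilon\log(1/\varepsilon),\qquad\cR^{\mD}(\omega)\sim n\,\cI.
\]
\end{enumerate}
\end{theorem}

Part (i) is essentially known \citep{kelly1956,rivoire2011}. It implies that the advantage of Lamarckian evolution in \citet{lo2026adapting} comes from their assumptions that learning points toward the new optimum and that Darwinian lineages cannot mutate.

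Part (ii) gives the value of search exactly. Suppose, for example, that two equally likely states occur independently and that the evaluator knows them. Without search the regret is $\log2\approx0.693$. Keeping the better of two random guesses in each generation gives $\log(4/3)\approx0.288$. The optimum for sound evaluation with $n=2$ is $c(\log2)\approx0.232$.

Parts (iii) and (iv) identify a different use for inherited learning. A learner can follow the environment without generating variants, so hostile evaluation cannot touch it. A Darwinian population must keep producing rare variants that anticipate the next shift. These survive hostile evaluation only when all $n$ draws agree, which multiplies the cost of each shift by $n$.

\section{Implications for AI Safety}\label{sec:safety}

Suppose that each choice among variants is audited, independently, with probability $\sigma$. An audited choice is sound, and any other is hostile. Thus $\omega_1=\sigma$ and $\omega_n=1-\sigma$. We write $\cL^{\mM}(\sigma)$ for the optimal loss and $\cL^{\mM}$, as before, for the loss without search.

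\begin{theorem}[The audit threshold]\label{thm:audit}
In the model of Section~\ref{sec:model}, let $n\ge2$ and $\mM\in\{\mD,\mL\}$.
\begin{enumerate}[label=(\roman*)]
\item If $\sigma=0$, then $\cL^{\mM}(\sigma)=F^{\mM}(n)$. When $Y=X$, this is $n$ times the loss without search for the fitness vectors $\{f^{1/n}:f\in\cF\}$.
\item If $0<\sigma\le1/n$, then $\cL^{\mM}(\sigma)=\cL^{\mM}$.
\item If $\sigma>1/n$, then $\cL^{\mM}(\sigma)\le\cL^{\mM}$, with strict inequality if and only if $F^{\mM}(0)<F^{\mM}(1)$. The capacity is positive and satisfies
\[
\sigma B(n)-H(\sigma)\le\cC\le\sigma B(n).
\]
\end{enumerate}
\end{theorem}

The condition in part (iii) says that free information about the regimes would raise growth. In the Brennan--Lo model it reads $\cI>0$. Table~\ref{tab:audit} summarizes the cases.

\begin{table}[htbp]
\centering
\caption{The price of information under audits, for $n\ge2$.}\label{tab:audit}
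\begin{tabular}{lll}
\toprule
Audit probability & Free information $\cC$ & Price $c(R)$ for $R>\cC$\\
\midrule
$\sigma=0$ & $0$ & $nR$\\
$0<\sigma\le1/n$ & $0$ & $R$\\
$1/n<\sigma<1$ & positive, $\sigma\log n+O(1)$ & less than $R$\\
$\sigma=1$ & $\log n-1+1/n$ & $B(v)$ at $R=B(nv)$\\
\bottomrule
\end{tabular}
\end{table}

Part (i) reveals an asymmetry. Sound search supplies free information that grows only logarithmically in $n$, while hostile search raises the price of information linearly in $n$.

Parts (ii) and (iii) show that this danger is tied to the complete absence of audits. The threshold $1/n$ has a simple source. A rare good property of probability $p$ appears among the variants with probability about $np$, so an audit preserves it with probability about $\sigma np$. When $\sigma n>1$, it becomes more frequent at every step. The adversary can promote false alternatives far more strongly, but the design limits how many of them reach the final list.

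These are statements about the best design. They show what audits and selection on real outcomes can achieve together, and they give no guarantee for a given system that simply trusts its evaluator.

\section{Conclusion}\label{sec:conclusion}

Once a population may redesign its own process of adaptation, its growth depends on the price it pays for information about its environment. Natural selection charges one nat of growth per nat. Evaluation replaces this with the price $c$, which can be lower or as much as $n$ times higher. Inherited learning changes how much information has to be bought.

The results have limits. They concern long-run rates in an infinite population, and our designs rely on shares of the population that are exponentially small in the length of an epoch. The function $F^{\mM}$ is defined by a limit, for which we give no general closed form. Knowledge of future regimes also matters. The lower bound on the loss remains valid for an evaluator who knows less, and the upper bound remains valid for an adversary who knows less, but we do not claim equality in those cases. Finite populations, evaluators who know only the present, and lineages that share their findings remain to be studied.

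\appendix
\section{AI Use Disclosure}
This manuscript, including its proofs, was produced by an AI system. The proofs have not been checked with a proof assistant.

\section{Lemmas and Proofs}\label{app:proofs}

Besides textbook facts, we use two published results.

\emph{Strong functional representation} \citep[Theorem~1]{li2018}. If $Y$ and $S$ take finitely many values, one can construct a finitely valued $V$, independent of $Y$, such that $S$ is a function of $(Y,V)$ and, in bits, $H(S\mid V)\le I(S;Y)+\log_2(I(S;Y)+1)+4$.

\emph{Minimax theorem} \citep{sion1958}. Suppose that a real function on a product of two convex sets is concave and upper semicontinuous in the first argument, and convex and lower semicontinuous in the second. If the first set is compact, the maximum over it commutes with the infimum over the second.

\subsection{Lemmas}

For a random plan $S$ of length $T$, put
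\[
D(S)\equiv\E[-\log W(S,X^T)]+I(S;X^T\mid Y^T),\qquad R(S)\equiv I(S;Y^T).
\]
The \emph{perfect plan} $(f^{X_1},\dots,f^{X_T})$ has fitness one, and both its $D$ and its $R$ are at most $T\log|\cX|$.

\begin{lemma}[Concatenating plans]\label{lem:concat}
The limit $F^{\mM}(s)$ exists and equals $\inf_TF^{\mM}_T(s)/T$. Moreover,
\[
\inf_{T,S}\Big\{\frac{D(S)}T+c\Big(\frac{R(S)}T\Big)\Big\}=\max_{0\le s\le r}\{F^{\mM}(s)-K(s)\}.
\]
\end{lemma}

\begin{proof}
Take random plans $S_1,S_2$ for two consecutive blocks of generations. Draw them independently given $(X,Y)$, each from its conditional distribution given its own block. Given $Y$, the two pairs of plan and states are independent, and the distribution of each depends only on its own regimes. The concatenated plan therefore has $D=D(S_1)+D(S_2)$. It has $R\le R(S_1)+R(S_2)$, because entropy is subadditive and the conditional entropies given $Y$ add. So $F^{\mM}_T(s)$ is subadditive in $T$, which gives the first claim.

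Let $\mathcal P$ be the closure of the set of points of $\mathbb R^2$ that dominate some pair $(D(S),R(S))/T$. Concatenation shows that $\mathcal P$ is convex. Apply the minimax theorem to $D+sR-K(s)$ on $[0,r]\times\mathcal P$, using the properties of $K$ in Proposition~\ref{prop:price}. Since $c$ is continuous and nondecreasing, the infimum over $\mathcal P$ equals the infimum over plans.
\end{proof}

\begin{lemma}[What the adversary can prevent]\label{lem:prevent}
Let $G\ge0$ be bounded and measurable on $[0,1)^T$, and let $0<s\le r$. The adversary has a rule under which, for every evaluator, the kept seeds satisfy
\[
\E\,G(u^T)^s\le e^{TK(s)}\Big(\int G\Big)^s.
\]
\end{lemma}

\begin{proof}
Let $G_t(u^t)$ be the integral of $G$ over the later seeds. The adversary deletes the $J-1$ variants with the largest values of $G_t$, so the kept value is at most the $J$th largest. Condition on the record before generation $t$. If $G_{t-1}=0$, all variants have $G_t=0$ almost surely. Otherwise, let $h$ be the quantile function of $G_t/G_{t-1}$ under a uniform seed. It is a bounded nondecreasing density. The $J$th largest value is distributed as $G_{t-1}h(\xi)$, where $\xi$ has density $\psi$. The conditional expectation of $G_t^s$ is therefore at most $e^{K(s)}G_{t-1}^s$. Iterating gives the claim.
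\end{proof}

A \emph{protocol} of length $\ell$ maps $\ell$ kept seeds to a finite set of outcomes, reading each seed only through a partition of $[0,1)$ into finitely many equal intervals. It has \emph{guarantee} $p$ if, for each outcome, the evaluator has a rule that produces this outcome with probability at least $p$ against every adversary.

\begin{lemma}[What the evaluator can transmit]\label{lem:transmit}
Let $R\ge0$ and $\delta>0$. For all large $\ell$, there is a protocol of length $\ell-2$ with at least $e^{\ell R}$ outcomes and guarantee $e^{-\ell(c(R)+\delta)}$.
\end{lemma}

\begin{proof}
Let $c^*(R)$ be the infimum of $-\ell^{-1}\log p$ over protocols of any length $\ell$ with at least $e^{\ell R}$ outcomes and guarantee $p$. It is nondecreasing. Running protocols in succession multiplies both their numbers of outcomes and their guarantees, so $c^*$ is midpoint convex.

A protocol can let its first seed choose uniformly among $M$ outcomes and ignore the other seeds. The evaluator succeeds if $J=r$ and the first $r$ variants name its target, so the guarantee is at least $\omega_rM^{-r}$. Hence $0\le c^*(R)\le rR$. It follows that $c^*$ is convex and continuous on $[0,\infty)$, with slopes in $[0,r]$. It suffices to prove $c^*\le c$, because we can then repeat a fixed, nearly optimal protocol whose rate is slightly above $R$.

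\emph{Step 1: a family of protocols.} Let $s>0$, and let $h$ be a nondecreasing density that is constant on each of $d$ equal intervals. Suppose that $\zeta\equiv\int h^s\psi>1$. Let $\theta$ be the mean of $\log h$ under the density $h^s\psi/\zeta$. The relative entropy of this density from $\psi$ is $s\theta-\log\zeta\ge0$, so $\theta>0$. We claim that
\begin{equation}\label{eq:point}
c^*(\theta)\le s\theta-\log\zeta.
\end{equation}

Fix $\gamma\in(0,\theta/2)$ and let $M=\lfloor e^{\ell(\theta-\gamma)}\rfloor$. Give each outcome $i\le M$ shifts $a_{i1},\dots,a_{i\ell}\in\{0,1/d,\dots,(d-1)/d\}$. Say that $i$ is \emph{listed} if
\[
\prod_{t=1}^\ell h(u_t+a_{it}\bmod1)\ge e^{\ell(\theta-\gamma)}.
\]
Choose the shifts independently and uniformly. For fixed seeds the product has mean one, so the outcomes are listed independently, each with probability at most $1/M$. The probability that $\ell$ or more are listed is at most $\binom M\ell M^{-\ell}\le1/\ell!$. Only $d^\ell$ sequences of intervals need to be considered. For large $\ell$ we can therefore fix shifts for which the list is shorter than $\ell$ for \emph{all} seeds. One further seed chooses a position in $\{1,\dots,\ell\}$, and the protocol returns that entry of the list, or an arbitrary outcome if there is none.

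To obtain $i$, the evaluator keeps the remaining variant with the largest value of $u+a_{it}\bmod1$. Whatever the adversary deletes, this value is at least $\xi_t$, the $J$th largest of the $n$ shifted seeds. The $\xi_t$ are independent with density $\psi$. Changing their density to $h^s\psi/\zeta$ and applying the law of large numbers gives, for large $\ell$,
\[
\Pr\Big(\Big|\sum_t\log h(\xi_t)-\ell\theta\Big|\le\ell\gamma\Big)\ge\tfrac12\,\zeta^\ell e^{-s\ell(\theta+\gamma)}.
\]
On this event $i$ is listed. In the last step, all $n$ variants name its position with probability $\ell^{-n}$. Letting $\ell\to\infty$ gives $c^*(\theta-2\gamma)\le s(\theta+\gamma)-\log\zeta$, and letting $\gamma\to0$ gives Equation~\eqref{eq:point}.

\emph{Step 2: duality.} Fix $R>0$ and a subgradient $s\in[0,r]$ of $c^*$ at $R$. Then $c^*(R)\le c^*(\theta)+s(R-\theta)$ for every $\theta\ge0$. Taking $\theta=0$ gives $c^*(R)\le sR$, which settles the case $s=0$. If $s>0$, this bound and Equation~\eqref{eq:point} give $c^*(R)\le sR-\log\int h^s\psi$ for every nondecreasing step density $h$ on equal intervals. Any bounded nondecreasing density is the bounded, almost everywhere limit of its averages over such intervals. Hence $c^*(R)\le sR-K(s)\le c(R)$.
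\end{proof}

\begin{lemma}[One draw cannot be biased much]\label{lem:bias}
Let $\pi$ be a distribution on a finite set, and let each variant name an element with distribution $\pi'\ge\pi/2$. If $\nu$ is the distribution of the element kept, under any rules, then $\KL(\pi\|\nu)\le2n$.
\end{lemma}

\begin{proof}
All $n$ variants fall in a set $A$ with probability $\pi'(A)^n$, so $\nu(A)\ge(\pi(A)/2)^n$. For $A=\{\log(\pi/\nu)>v\}$ we also have $\nu(A)\le e^{-v}$. Thus $\pi(A)\le2e^{-v/n}$. Integrate over $v>0$.
\end{proof}

\subsection{Proofs}

\subsubsection{Proofs for Section~\ref{sec:DL}}

\begin{proof}[Proof of Proposition~\ref{prop:nosearch}]
A Darwinian design induces a distribution $\pi$ on plans, and every $\pi$ can be induced by the first seed. The Gibbs variational principle gives
\[
-\log\sum_S\pi(S)W(S,x)=\min_Q\big\{\E_Q[-\log W(S,x)]+\KL(Q\|\pi)\big\}.
\]
Average over $x$ and minimize over $\pi$. The best $\pi$ is the marginal distribution of $S$, which turns the last term into $I(S;X^T)$.

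For a Lamarckian design, $Z_t/Z_{t-1}=b_t(X_t)$, where the average behavior $b_t\in\operatorname{conv}\cF$ is determined by $X^{t-1}$. The expected loss in generation $t$ is thus at least $\E\phi(\mu_t)$. Equality holds if each seed draws a behavior from the best mixture for $\mu_t$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:gap}]
(i) \emph{Upper bound.} Fix $T$, and let $\mu=\mu_t$ with $t$ uniform on $\{1,\dots,T\}$. Then $\cL^{\mL}_T=T\,\E\phi(\mu)$. A Darwinian design can draw a word $x^T$ from the distribution of $X^T$ and play $f^{x_1},\dots,f^{x_T}$. It loses at most $H(X^T)=T\,\E H(\mu)$. It can instead draw behaviors independently from the best mixture for $\E\mu$, and lose $T\phi(\E\mu)$. Dividing by $T$ and letting $T\to\infty$ gives one inequality in Equation~\eqref{eq:gap}.

\emph{Lower bound.} Fix a random $\mu$, put $\bar\mu=\E\mu$, and discard the states outside the support of $\bar\mu$. Let $\kappa=\min\{\E H(\mu),\phi(\bar\mu)\}$, let $b$ attain $\phi(\bar\mu)$, and put $\beta=e^{\phi(\bar\mu)-\kappa}b\ge b>0$. The first-order condition for $b$ and the definition of $\beta$ give
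\begin{equation}\label{eq:kkt}
\sum_x\bar\mu(x)\frac{f(x)}{\beta(x)}\le1\quad(f\in\cF),
\qquad
\sum_x\bar\mu(x)\log\frac1{\beta(x)}=\kappa.
\end{equation}
Attach an independent copy $\mu_v$ of $\mu$ to every word $v$ of length less than $T$, and let $P(x^T)=\prod_t\mu_{x^{t-1}}(x_t)$. Fix $\delta>0$. Call $x^T$ \emph{typical} if
\[
\prod_{t\le i}\frac{\mu_{x^{t-1}}(x_t)}{\beta(x_t)}\le e^{\delta T}\qquad\text{for all }i\le T.
\]
When both $P$ and $X^T\sim P$ are random, the logarithms of the factors are independent and identically distributed, with mean $\kappa-\E H(\mu)\le0$. By the strong law of large numbers, $\E P(\text{not typical})\to0$.

For a Darwinian plan $S=(f_1,\dots,f_T)$, let
\[
A_S\equiv\sum_{x^T\text{ typical}}\ \prod_{t=1}^T\frac{\mu_{x^{t-1}}(x_t)f_t(x_t)}{\beta(x_t)}.
\]
Equation~\eqref{eq:kkt} gives $\E A_S\le1$. To bound higher moments, expand $A_S^{j+1}$ and fix the first $j\ge1$ words. Their terms depend only on the $\mu_v$ at their proper prefixes, of which there are at most $jT$. For the last word, let $x^{i-1}$ be its longest prefix among these. There are at most $jT|\cX|$ choices of $x^i$. If the word is typical, its first $i$ factors have product at most $e^{\delta T}$. Its other factors involve new, independent $\mu_v$, and their product, summed over all continuations, has mean at most one by Equation~\eqref{eq:kkt}. Therefore
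\[
\E A_S^{j+1}\le jT|\cX|e^{\delta T}\,\E A_S^j.
\]
There are $|\cF|^T$ plans, so
\[
\E\max_SA_S\le\Big(\sum_S\E A_S^T\Big)^{1/T}\le|\cF|\,|\cX|\,T^2e^{\delta T}.
\]
For any Darwinian design, apply Jensen's inequality on the typical words and $Z_T\le1$ on the others:
\[
\E_P\log\frac{Z_T}{\prod_t\beta(X_t)}\le\log\Big(1+\max_SA_S\Big)+P(\text{not typical})\,T\max_x|\log\beta(x)|.
\]
The right side does not depend on the design. Averaging over $P$ gives $\E\cL^{\mD}_T\ge T(\kappa-2\delta)$ for large $T$, while $\E\cL^{\mL}_T=T\,\E\phi(\mu)$. We can thus fix a $P$ with
\[
\cL^{\mD}_T(P)-\cL^{\mL}_T(P)\ge T\big(\kappa-\E\phi(\mu)-2\delta\big).
\]

Concatenate independent blocks drawn from $P$, with a uniformly random phase. This sequence is stationary and ergodic. For each fixed phase, the information in a plan about independent blocks is at least the sum of the informations in its pieces about their own blocks. By Proposition~\ref{prop:nosearch}, every Darwinian design then loses at least $\cL^{\mD}_T(P)$ per complete block. A Lamarckian population can split equally among the $T$ phases at a one-time cost of $\log T$, after which it loses $\cL^{\mL}_T(P)$ per complete block. Hence $\cL^{\mD}-\cL^{\mL}\ge\kappa-\E\phi(\mu)-2\delta$, and $\delta$ is arbitrary.

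(ii) If one behavior is best in every state, $\phi=0$. If all behaviors have sum at most one, Gibbs' inequality gives $\phi\ge H$. In both cases the right side of Equation~\eqref{eq:gap} is at most zero, and the left side is nonnegative.

Otherwise, let $\mu_0$ be uniform on $\cX$. Then $\phi(\mu_0)>0$. Take $f$ with $\sum_xf(x)>1$. The set $\operatorname{conv}\cF$ contains a vector dominating $(1-\eta)\mu_0+\eta f$, and differentiating at $\eta=0$ shows that $\phi(\mu_0)<H(\mu_0)$. Let $\mu$ equal $\mu_0$ with probability $\frac12$ and a uniformly chosen point mass otherwise. The bracket in Equation~\eqref{eq:gap} is then $\min\{H(\mu_0)/2,\phi(\mu_0)\}-\phi(\mu_0)/2>0$.
\end{proof}

\subsubsection{Proofs for Section~\ref{sec:agent}}

\begin{proof}[Proof of Proposition~\ref{prop:price}]
The choice $h=1$ gives $K\ge0$. Each function $s\mapsto\log\int h^s\psi$ is convex on $[0,r]$, with $0^0=1$, and continuous for $s>0$. So $K$ is convex and lower semicontinuous. Finiteness follows from part (i), since $\bar\psi$ is bounded and $g(p)\le\binom nrp^r$.

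(i) Let $\bar\Psi$ be the greatest convex minorant of $\Psi$. For bounded nondecreasing $a$, integration by parts gives
\begin{equation}\label{eq:iron}
\int a\,(\bar\psi-\psi)=\int(\Psi-\bar\Psi)\,da\ge0.
\end{equation}
Equality holds if $a$ is a function of $\bar\psi$, because $\bar\psi$ is constant on each interval where $\bar\Psi<\Psi$. For $0<s<1$, Equation~\eqref{eq:iron} and H\"older's inequality give
\[
\int h^s\psi\le\int h^s\bar\psi\le\Big(\int\bar\psi^{1/(1-s)}\Big)^{1-s},
\]
with equality for $h$ proportional to $\bar\psi^{1/(1-s)}$.

For $s\ge1$, let $\Gamma=\sup_pg(p)/p^s$. Let $p(v)$ be the length of $\{h>v\}$, and put $A(v)=\int_0^vp\ge vp(v)$. Then
\[
\int h^s\psi=\int_0^\infty sv^{s-1}g(p(v))\,dv\le\Gamma\int_0^\infty sA(v)^{s-1}p(v)\,dv=\Gamma.
\]
The uniform densities on the intervals $[1-p,1]$ approach this bound.

(ii) By part (i), the right derivative of $K$ at zero is $\cC$. By convexity, $sR\le K(s)$ for all $s$ exactly when $R\le\cC$. Next, $\cC=0$ exactly when $\bar\psi=1$, that is, when $\Psi(u)\ge u$ for all $u$. This is the condition $g(p)\le p$ for all $p$.

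(iii) For $n=1$, $K=0$ and $c(R)=R$. For $n\ge2$, $\bar\psi=\psi=nu^{n-1}$. Put $w=(n-s)/(1-s)$, which ranges over $[n,\infty)$ for $0\le s<1$. Part (i) gives $K(s)=\log n-(1-s)\log w$. Hence $K'(s)=B(w)$ and $sK'(s)-K(s)=B(w/n)$. Set $w=nv$.

(iv) Here $r=n$ and $g(p)=p^n$, so $\bar\psi=1$ and part (i) gives $K=0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We first bound the loss of every design from below. We then construct designs that approach the bound, and finally merge them.

\medskip\noindent\emph{Step 1: the lower bound.}
We show that, for every $T$ and $0<s\le r$,
\begin{equation}\label{eq:converse}
\cL^{\mM}_T(\omega)\ge F^{\mM}_T(s)-TK(s).
\end{equation}
The case $s=0$ follows, since $F^{\mM}_T$ is nondecreasing and $K(s)\to0$ as $s\to0$.

Fix a design and $\eta\in(0,\frac14)$. Divide the plans into finitely many groups, according to the cube of side $\eta$ that contains the vector $W(S,\cdot)$, and choose a representative of each group. Let $S(u^T)$ be the representative of the plan determined by the seeds, and let $\pi$ be its distribution under uniform seeds. The fitness of the actual plan is at most $W'(S,x)\equiv W(S,x)+\eta$.

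Condition on $Y$. Let $P$ be the conditional distribution of $X^T$, which depends only on $Y^T$. For a positive function $\lambda$ on the support of $P$, put
\[
\Lambda(S)\equiv\sum_xP(x)\lambda(x)W'(S,x),
\qquad
\Omega(\lambda)\equiv s\log\sum_S\pi(S)\Lambda(S)^{1/s}-\sum_xP(x)\log\lambda(x).
\]
Given $Y$, the kept seeds are independent of the states. Jensen's inequality, followed by Lemma~\ref{lem:prevent} with $G=\Lambda(S(u^T))^{1/s}$, shows that the adversary can ensure
\begin{equation}\label{eq:jensen}
\E[\log Z_T\mid Y]\le\log\E[\Lambda(S(u^T))\mid Y]-\sum_xP(x)\log\lambda(x)\le TK(s)+\Omega(\lambda).
\end{equation}

The function $\Omega$ is unchanged when $\lambda$ is rescaled. On $\{\max\lambda=1\}$ its first term is bounded, because $W'\ge\eta$, and its second tends to infinity as $\min\lambda\to0$. So $\Omega$ has a minimizer, which the adversary uses. The first-order condition says that
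\[
Q(S,x)\equiv\frac{\pi(S)\Lambda(S)^{1/s}}{\sum_{S'}\pi(S')\Lambda(S')^{1/s}}\cdot\frac{P(x)\lambda(x)W'(S,x)}{\Lambda(S)}
\]
has marginal $P$ in $x$. It therefore defines a random plan given $Y^T$. Writing $Q_S$ for the first factor and substituting,
\[
-\Omega(\lambda)=\E_Q[-\log W']+I_Q(S;X^T)+s\,\KL(Q_S\|\pi).
\]
The average of $\KL(Q_S\|\pi)$ over $Y^T$ is at least $I(S;Y^T)$. Equation~\eqref{eq:jensen} now gives $\E[-\log Z_T]\ge F'-TK(s)$, where
\[
F'\equiv\E[-\log W'(S,X^T)]+I(S;X^T\mid Y^T)+s\,I(S;Y^T).
\]

It remains to remove $\eta$. We may suppose that $F'\le F^{\mM}_T(s)$. Since $-\log W'\ge-\eta$, the event $\{W(S,X^T)<\sqrt\eta\}$ has probability at most $(F^{\mM}_T(s)+\eta)/\log(1/(2\sqrt\eta))$. On this event, replace $S$ by the perfect plan. The new plan has $-\log W$ at most $-\log W'(S,X^T)+\sqrt\eta$. It is a function of $S$ and of a variable that equals $X^T$ on the event and is blank otherwise. Each information term rises by at most the entropy of this variable, which tends to zero with $\eta$. Hence $F'\ge F^{\mM}_T(s)-o(1)$ as $\eta\to0$, which proves Equation~\eqref{eq:converse}.

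\medskip\noindent\emph{Step 2: keys and targets.}
Fix a random plan $S$ of length $k$ and finite numbers $D,R$ with $D(S)\le kD$ and $R(S)\le kR$. Fix $\delta>0$. We construct a design whose long-run loss is at most $D+c(R)+(2r+3)\delta$.

Let $\cF_0$ be a countable dense subset of $\cF$ that contains every $f^x$. Move the finitely many behaviors used by $S$ to nearby points of $\cF_0$. This raises neither information term and changes $\E[-\log W]$ arbitrarily little, so we may assume that $S$ uses only $\cF_0$ and that $D(S)\le k(D+\delta)$. By concatenating copies, we may take $k$ as large as we wish. Strong functional representation then gives a \emph{key} $V$, independent of $Y^k$, such that $S$ is a function of $(V,Y^k)$ and
\[
H(S\mid V)\le k(R+\delta).
\]
Take $V$ conditionally independent of $X^k$ given $(S,Y^k)$. Then $I(V;X^k\mid Y^k)=I(S;X^k\mid Y^k)$.

An \emph{epoch} consists of $k$ groups, each made of $N$ blocks of length $k$ and one spacer generation. Its length is $\ell=k(Nk+1)$. Treat each spacer as a block of length one that carries the perfect plan and a key of its own. Given $(X,Y)$, draw the key and plan of each block independently, from their conditional distribution given that block. Let $\mathbf V$ and $\mathbf S$ collect the keys and plans of an epoch. Given $Y$, the keys are independent, and $\mathbf V$ has a distribution $\pi$ that does not depend on $Y$. The \emph{target} $\mathbf S$ is a function of $(\mathbf V,Y)$. It has at most $e^{\Gamma\ell}$ possible values, for a constant $\Gamma$ independent of $N$.

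Let $\mathcal T(\mathbf v)$ be the set of plan vectors for which
\begin{equation}\label{eq:typical}
\sum_{\text{blocks }i}-\log\Pr(S_i\mid V_i=v_i)\le\ell(R+2\delta).
\end{equation}
It has at most $e^{\ell(R+2\delta)}$ elements. We claim that $\Pr(\mathbf S\notin\mathcal T(\mathbf V))\to0$ as $N\to\infty$.

The $k$ spacers contribute a bounded amount to the sum. Given $Y$, the other $kN$ terms are independent and bounded, and the mean of each is a fixed function $\chi$ of the regimes in its block. Let $\tau$ be the shift. By the mean ergodic theorem, $N^{-1}\sum_{j<N}\chi\circ\tau^{jk}$ converges in $L^2$ to a $\tau^k$-invariant function $\bar\chi$. Group $i\in\{0,\dots,k-1\}$ starts at offset $i(Nk+1)$, so its average differs from $\bar\chi\circ\tau^i$ by $o(1)$ in $L^2$. The function $k^{-1}\sum_{i<k}\bar\chi\circ\tau^i$ is $\tau$-invariant, and by ergodicity it equals $\E\chi=H(S\mid V)$. The sum in Equation~\eqref{eq:typical}, divided by $\ell$, thus converges in probability to $H(S\mid V)/k\le R+\delta$. This proves the claim.

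\medskip\noindent\emph{Step 3: the design.}
The very first seed guesses the states of the first two epochs uniformly, and the lineage plays the best behaviors for its guess. From the second epoch on, the seeds of each epoch choose the plan of the next.
\begin{enumerate}[label=(\alph*),itemsep=0pt]
\item The first seed draws a key $\mathbf v$ from a distribution $\pi'\ge\pi/2$ with rational probabilities.
\item The next $\ell-2$ seeds run the protocol of Lemma~\ref{lem:transmit} at rate $R+2\delta$. Its outcomes are labeled by plan vectors so that every element of $\mathcal T(\mathbf v)$ appears.
\item The last seed adopts the protocol's outcome with probability $\frac12$, and a uniformly chosen plan vector otherwise.
\end{enumerate}
After step (a), the evaluator computes the target from $\mathbf v$ and the regimes of the next epoch, and it steers the protocol toward that target. Call the epoch a \emph{success} if the target is adopted. The function $c$ is $r$-Lipschitz. So, given any record through step (a) and against any adversary, success has probability at least
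\begin{equation}\label{eq:success}
2^{-n}e^{-\ell(c(R)+(2r+1)\delta)}\ \text{ if the target is in }\mathcal T(\mathbf v),
\qquad
(2e^{\Gamma\ell})^{-n}\ \text{ in all cases}.
\end{equation}

\medskip\noindent\emph{Step 4: its growth.}
Fix an adversary. Since $Z_T$ is nonincreasing in $T$, it suffices to consider a whole number of epochs. Let $\nu$ be the distribution of a lineage's record given $Y$. For every distribution $Q$ of the record, Jensen's inequality gives
\begin{equation}\label{eq:gibbs}
-\log Z_T\le\E_Q\Big[-\sum_{t\le T}\log f_t(X_t)\Big]+\KL(Q\|\nu).
\end{equation}
Given $(X,Y)$, build $Q$ from $\nu$ in order of time. Condition the first generation on a correct guess, which costs at most $2\ell n\log|\cX|$ in relative entropy. In each later epoch, reweight step (a) so that the key has the conditional distribution of $\mathbf V$ given the states and regimes of the next epoch. Then condition steps (b) and (c) on success.

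Under $Q$, each epoch after the second is played with the plan $\mathbf S$ of Step~2. By the chain rule, the choice of that plan contributes
\begin{equation}\label{eq:chain}
\E\log\frac{\Pr(\mathbf V\mid X,Y)}{\pi(\mathbf V)}
+\E\log\frac{\pi(\mathbf V)}{\nu(\mathbf V\mid\text{earlier record})}
+\E\log\frac1{\nu(\text{success}\mid\text{record through (a)})}
\end{equation}
to the expectation of $\KL(Q\|\nu)$. We bound the three terms in turn.

The first is the sum of $I(V_i;X\mid Y)$ over the blocks. Added to the expected loss of fitness in the epoch, it is at most $\ell(D+\delta)+k\log|\cX|$.

For the second, the earlier record depends only on $Y$ and on the states of earlier epochs. Given $Y$, those states are independent of the states for which $\mathbf V$ is drawn. So $\mathbf V$ has distribution $\pi$ given $Y$ and the earlier record, and the term is at most $2n$ by Lemma~\ref{lem:bias}.

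By Equation~\eqref{eq:success}, the third is at most
\[
\ell\big(c(R)+(2r+1)\delta\big)+n\log2+n\Gamma\ell\,\Pr(\mathbf S\notin\mathcal T(\mathbf V)).
\]

Choose $N$ large and take expectations in Equation~\eqref{eq:gibbs}. Uniformly over adversaries,
\begin{equation}\label{eq:achieve}
\E[-\log Z_T]\le T\big(D+c(R)+(2r+3)\delta\big)+O(1).
\end{equation}
Lemma~\ref{lem:concat} and Equation~\eqref{eq:converse} now give part (i).

\medskip\noindent\emph{Step 5: one design for all cases.}
Each design in Step~3 is specified by a length $\ell$, finite partitions of $[0,1)$ into equal intervals, and a map from sequences of intervals to plans with behaviors in $\cF_0$. There are countably many such specifications. List them so that each appears infinitely often. Let the first seed select the $i$th with probability $2^{-i}$ and also make its initial guess.

Given the environment, $n$, and $\omega$, choose distinct entries of the list whose bounds in Equation~\eqref{eq:achieve} tend to $\cL^{\mM}(\omega)$. In the lineages that selected one of these entries, the evaluator follows the corresponding rule. For any one entry $i$, Step~4 applies if we also condition the first generation on selecting $i$, which adds at most $ni\log2$ to the relative entropy. The upper limit of the loss per generation is therefore at most $\cL^{\mM}(\omega)$. Part (i) bounds the lower limit, which proves part (ii).
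\end{proof}

\subsubsection{Proofs for Section~\ref{sec:compare}}

\begin{proof}[Proof of Theorem~\ref{thm:BL}]
Write $H_0=H(X_1\mid Y_1)$, and abbreviate $X^T$ and $Y^T$ to $X$ and $Y$. For a plan of either class, $W(S,\cdot)$ is a probability distribution on $\cX^T$. So $\E[-\log W]\ge H(X\mid S)\ge H(X\mid S,Y)$, which implies
\[
D(S)\ge H(X\mid Y),\qquad D(S)+R(S)\ge H(X).
\]
For $s\in[0,1]$, a weighted average of these inequalities gives $F^{\mM}(s)\ge H_0+s\cI$. The perfect plan gives the reverse inequality for all $s\ge0$. Parts (i) and (ii) follow from Theorem~\ref{thm:main} with $r=1$.

(iii) By Theorem~\ref{thm:main} and Proposition~\ref{prop:price}(iv), the loss is $F^{\mM}(n)$. It lies between $F^{\mM}(1)=H_0+\cI$ and $H_0+n\cI$. The nonrandom Lamarckian plan $f_t=\mu_t$ has $D(S)=H(X)$ and $R(S)=0$, so $F^{\mL}(n)=H_0+\cI$.

(iv) Fix $s\ge1$. We show that $F^{\mD}(s)-H_0\sim sH(\varepsilon)$. The cases $s=1$ and $s=n$ then give the two claims. The upper bound holds because $\cI\le H(\varepsilon)$.

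For the lower bound, put $L=\log(1/\varepsilon)$, $b=\lceil L^2\rceil$, and $d=\lceil L^4\rceil$, and let $T$ be a multiple of $bd$. Let $S$ be a random Darwinian plan. Given $(S,Y)$, draw $\tilde X$ from the product distribution $W(S,\cdot)$. Then
\[
\Delta\equiv D(S)-TH_0=\E[-\log W]-H(X\mid S,Y)
\]
is the relative entropy of $(S,Y,X)$ from $(S,Y,\tilde X)$. We must bound $\Delta+sR(S)$ from below, so we may assume that $\Delta\le sTH(\varepsilon)$.

Cut time into windows of length $b$. Let $\Delta_j$ be the same relative entropy with the states restricted to window $j$. Since the reference distribution is a product given $(S,Y)$, we have $\sum_j\Delta_j\le\Delta$. In each window, estimate the regime by whichever of $p_{\mathrm{old}}$ and $p_{\mathrm{new}}$ is closer to the observed frequency. Let $e_j$ and $\tilde e_j$ be the probabilities that this estimate, computed from $X$ or from $\tilde X$, is wrong at some time in the window.

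For small $\varepsilon$, Hoeffding's inequality gives $e_j\le b\varepsilon+2e^{-b(p_{\mathrm{new}}-p_{\mathrm{old}})^2/2}\le2b\varepsilon$. Relative entropy dominates squared Hellinger distance, so $(\sqrt{\tilde e_j}-\sqrt{e_j})^2\le\Delta_j$ and $\tilde e_j\le2e_j+2\Delta_j$. The estimates from $\tilde X$ therefore have average error probability at most
\[
\bar e\equiv4b\varepsilon+2bsH(\varepsilon)=O(\varepsilon L^3).
\]
Some residue class of times modulo $d$ also has average error at most $\bar e$. Along it, $Y$ is a Markov chain with switching probability $\varepsilon_d=(1-(1-2\varepsilon)^d)/2\sim d\varepsilon$. Data processing and Fano's inequality give
\[
R(S)\ge I(\tilde X;Y)\ge\frac Td\big(H(\varepsilon_d)-H(\bar e)\big)=(1-o(1))\,T\varepsilon L,
\]
uniformly in $S$ and $T$. Since $\Delta\ge0$ and $H(\varepsilon)\sim\varepsilon L$, the lower bound follows.
\end{proof}

\subsubsection{Proofs for Section~\ref{sec:safety}}

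\begin{proof}[Proof of Theorem~\ref{thm:audit}]
(i) The first claim follows from Theorem~\ref{thm:main} and Proposition~\ref{prop:price}(iv). If $Y=X$, the expression in Equation~\eqref{eq:F} at $s=n$ equals $n\{\E[-\log W^{1/n}]+I(S;X^T)\}$, which gives the second.

(ii) Here $r=1$. Let $A$ be binomial with parameters $n$ and $p$, so that $g(p)=\sigma\Pr(A\ge1)+(1-\sigma)\Pr(A=n)$. This is nondecreasing in $\sigma$. For $\sigma\le1/n$,
\[
n\,g(p)\le\Pr(A\ge1)+(n-1)\Pr(A=n)\le\E A=np.
\]
Proposition~\ref{prop:price}(i) gives $K=0$ on $[0,1]$, and Theorem~\ref{thm:main} gives $\cL^{\mM}(\sigma)=F^{\mM}(1)=\cL^{\mM}$.

(iii) Again $r=1$. Since $g'(0)=n\sigma>1$, Proposition~\ref{prop:price}(ii) gives $\cC>0$, and $K(s)\ge s\cC$ by convexity. For $s>0$, therefore, $F^{\mM}(s)-K(s)<F^{\mM}(1)$. At $s=0$ the value is $F^{\mM}(0)$. The maximum in Equation~\eqref{eq:main} is attained, so it is below $F^{\mM}(1)$ exactly when $F^{\mM}(0)<F^{\mM}(1)$.

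The bounds on $\cC$ are equalities for $\sigma=1$, so let $\sigma<1$. Write $\psi_+=nu^{n-1}$ and $\psi_-=n(1-u)^{n-1}$, and note that $\int\psi_+\log\psi_+=B(n)$. For the nondecreasing density $h=\sigma\psi_++1-\sigma$, Gibbs' inequality and Equation~\eqref{eq:iron} give
\[
\cC\ge\int\bar\psi\log h\ge\int\psi\log h\ge\sigma\big(\log\sigma+B(n)\big)+(1-\sigma)\log(1-\sigma).
\]
For the upper bound, $\log\bar\psi$ is bounded and nondecreasing, because $\bar\psi\ge\min\psi>0$. The equality case of Equation~\eqref{eq:iron} gives
\[
\cC=\sigma\int\psi_+\log\bar\psi+(1-\sigma)\int\psi_-\log\bar\psi.
\]
The first integral is at most $B(n)$ by Gibbs' inequality. The second is at most $\int\log\bar\psi\le0$, because $\psi_-$ is nonincreasing.
\end{proof}

\end{document}
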